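\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{itheorem}{Theorem}
\renewcommand{\theitheorem}{\Alph{itheorem}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Harmonic mean and Gaussian mixtures]{Harmonic mean, Gaussian mixtures and the convolution inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The speed of the memoryless learner is controlled by the harmonic mean $H_n$ of $n$ uniform random variables, and for independent variables $H_n\log n$ tends to $1$. We ask what remains of this law when the variables come from correlated Gaussian data. The question leads to a sharp inequality, of reverse isoperimetric type, for the level sets of a mixture of Gaussian likelihood ratios. From it we obtain the optimal constant in the Gaussian case of Talagrand's convolution conjecture, and the optimal dimension-free bound on every upper quantile of a class of conjugate means. We then find the exact worst-case limit law of the harmonic mean over all correlation matrices.
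\end{abstract}
\maketitle

\section*{Introduction}

Komarova and Rivin \cite{KR} analyzed the following model of learning. A teacher has in mind one of $n+1$ concepts, and each of her examples refutes the $i$-th wrong concept with probability $x_i$. The \emph{memoryless learner} holds a guess until it is refuted, and then moves to another one at random. Let $N_\Delta$ be the number of examples after which he is right with probability at least $1-\Delta$. This number is governed by the harmonic mean $H_n$ of the $x_i$, or equivalently by
\[
X_n=\frac1{H_n}=\frac1n\sum_{i=1}^n\frac1{x_i}.
\]
If the $x_i$ are independent and uniform in $[0,1]$, then $X_n/\log n\to1$ in probability, and $N_\Delta$ has order $n\log n$ \cite{KR}.

Concepts which resemble each other do not have independent $x_i$. The same difficulty arises in statistics, where $H_n$ is used to combine the $p$-values of many tests run on the same data \cite{Wilson}. In both settings one would like to know:
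\begin{quote}
\emph{How large can $X_n$ be when the $x_i$ are dependent?}
\end{quote}
If nothing is assumed about the joint law, the answer is due to Vovk and Wang \cite{VW}: the threshold exceeded with probability $\alpha$ can be asymptotic to $\alpha^{-1}\log n$, and no larger. We answer the question for Gaussian dependence, which is the standard model in applications. Let $\Pb$ be the tail of the standard normal law, and for $w\ge0$ put
\begin{equation}\label{defK}
K(w)=\max_{r\ge0}K(w,r),\qquad K(w,r)=\int_0^1 2s\,e^{rsw-r^2s^2/2}\,ds .
\end{equation}
The function $K$ increases continuously from $1$ to $\infty$. (The brackets in the statements below point to the body of the paper.)

\begin{itheorem}{\bf[\ref{law}]}\label{iA}
Let $x_i=\Pb(Z_i)$, where $(Z_1,\dots,Z_n)$ is a centered Gaussian vector with unit variances and correlation matrix $\Sigma$. For every $w>0$,
\[
\lim_{n\to\infty}\ \sup_\Sigma\ \PP\bigl(X_n>K(w)\log n\bigr)=\Pb(w).
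\]
The limit is attained when all correlations equal $r^2/(2\log n)$, where $r$ is a maximizer in \eqref{defK}.
\end{itheorem}

In particular, no correlation matrix raises the median of $X_n$ above $(1+o(1))\log n$. Here are some rounded values of the critical constant.
\[
\begin{array}{l|ccccc}
\text{level }\alpha=\Pb(w)&0.5&0.1&0.05&0.01&0.001\\ \hline
\text{independence}&1&1&1&1&1\\
\text{Gaussian dependence}&1&2.09&3.40&11.9&84\\
\text{arbitrary dependence}&2&10&20&100&1000
\end{array}
\]

In Theorem \ref{iA} the statistics $Z_i$ are linear and the correlations are arbitrary. We can also fix the correlation and let the statistics be arbitrary, so that the concepts are noisy copies of one prototype.

\begin{itheorem}{\bf[\ref{copies}]}\label{iB}
Fix $0<\rho<1$. Let $\xi_0,\dots,\xi_n$ be independent standard Gaussian vectors in $\R^d$, and let $x_i=\pi_i(\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_i)$, where the $\pi_i$ are any Borel functions which make the $x_i$ uniform in $[0,1]$. For $w>0$, all limit points as $n\to\infty$ of
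\[
\sup_{d,\pi_1,\dots,\pi_n}\PP\Bigl(X_n>\frac{e^{w^2/2}}{\sqrt{1-\rho}}\,\log n\Bigr)
\]
lie between $\Pb(w)-\Pb(\theta w)$ and $\Pb(w)$, where $\theta=(2-\rho)/\rho$.
\end{itheorem}

For $\rho=1/2$ and $\Pb(w)=0.05$, the two bounds differ by less than $10^{-6}$.

\subsection*{Notation}
We write $\varphi$ and $\Phi=1-\Pb$ for the standard normal density and distribution function, and $\gamma$ for the standard Gaussian measure on $\R^d$. The Gaussian isoperimetric function is $I(p)=\varphi(\Phi^{-1}(p))$, with $I(0)=I(1)=0$. It satisfies $I(p)=I(1-p)\le\varphi(0)$. We write $\E(Y;A)$ for $\E(Y\one_A)$, and $a\sim b$ for $a/b\to1$. Finally,
\[
e_\lambda(z)=e^{\lambda z-\lambda^2/2}=\varphi(z-\lambda)/\varphi(z).
\]

\subsection*{Gaussian mixtures}
For large $z$, the function $1/\Pb(z)$ is close to $\int_0^\infty\lambda e_\lambda(z)\,d\lambda$. Thus $X_n$ is nearly a mixture of Gaussian likelihood ratios, and we are brought to
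\begin{quote}
\textbf{Question 1:} How large can the quantiles of such a mixture be?
\end{quote}
Let $\gamma_{y,\sigma}$ be the Gaussian measure with mean $y$ and covariance $\sigma^2\mathrm{Id}$, and let $\ell_{y,\sigma}=d\gamma_{y,\sigma}/d\gamma$. The following inequality is the central result of the paper.

\begin{itheorem}{\bf[\ref{main}]}\label{iC}
Let $0<\sigma\le1$, let $\nu$ be a finite positive measure on $\R^d$, and let $f=\int\ell_{y,\sigma}\,d\nu(y)$. For every $t>0$, the set $A=\{f>t\}$ satisfies
\[
\sigma t\,I(\gamma(A))\le\int I(\gamma_{y,\sigma}(A))\,d\nu(y).
\]
\end{itheorem}

\subsection*{The convolution inequality}
Consider the Ornstein--Uhlenbeck operator
\[
U_\rho g(x)=\int g(\sqrt\rho\,x+\sqrt{1-\rho}\,z)\,d\gamma(z).
\]
Talagrand \cite{Tal} conjectured that its analogue on the discrete cube improves Markov's inequality, uniformly in the dimension. In the Gaussian case, Ball, Barthe, Bednorz, Oleszkiewicz and Wolff \cite{BBBOW} obtained a bound depending on the dimension, and Eldan and Lee \cite{EL} a dimension-free one. Lehec \cite{Lehec} reached the correct order $1/(t\sqrt{\log t})$, with a constant of order $1/(1-\rho)$. Theorem \ref{iC} determines the extremal probability itself, up to a relative error which is a negative power of $t$.

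\begin{itheorem}{\bf[\ref{conv}]}\label{iD}
Let $0<\rho<1$, $w>0$ and $t=e^{w^2/2}/\sqrt{1-\rho}$. In every dimension,
\[
\Pb(w)-\Pb(\theta w)\ \le\ \sup_{g\ge0,\ \int g\,d\gamma=1}\gamma(U_\rho g>t)\ \le\ \Pb(w),
\]
where $\theta=(2-\rho)/\rho$. In particular, as $t\to\infty$ the supremum is asymptotic to
\[
\frac1{2\sqrt{\pi(1-\rho)}}\cdot\frac1{t\sqrt{\log t}} .
\]
\end{itheorem}

Gozlan, Madiman, Roberto and Samson \cite{GMRS}, and independently van Handel (see \cite{GMRS}), found the sharp bound $\gamma(f>e^{w^2/2})\le\Pb(w)$ for \emph{log-convex} $f$ of mean one. It is also explained in \cite{GMRS} that an upper bound of the shape of Theorem \ref{iD} would follow from a semiconvexity property of the quantile function, and that this property is false. In Theorem \ref{semi} we obtain a bound of that shape for all log-semiconvex functions. We do not treat the discrete cube.

\subsection*{Conjugate means}
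The harmonic mean is one of the conjugate means $\mathcal F^{-1}(\frac1n\sum\mathcal F(x_i))$, and \cite{KR} draws attention to those in which $\mathcal F$ is singular. Writing $h=\mathcal F\circ\Pb$, we may ask
\begin{quote}
\textbf{Question 2:} Which correlation matrix makes a given quantile of $\sum h(Z_i)$ largest?
\end{quote}
The comparison inequalities of Slepian and Kahane do not settle this, since the quantile need not be monotone in the correlations.

\begin{itheorem}{\bf[\ref{factor}]}\label{iE}
Let $h=\int e_\lambda\,d\kappa(\lambda)$, where $\kappa$ is a finite positive measure on $[0,\infty)$. For $w\ge0$ let
\begin{equation}\label{defM}
M_w(h)=\max_{0\le a\le1}\int e_{a\lambda}(w)\,d\kappa(\lambda).
\end{equation}
Then for all $n$ and all $\Sigma$,
\[
\PP\Bigl(\frac1n\sum_{i=1}^nh(Z_i)>M_w(h)\Bigr)\le\Pb(w).
\]
No smaller threshold has this property, even among matrices with equal correlations.
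\end{itheorem}

\subsection*{Earlier work}
Under Gaussian dependence, the harmonic mean and the closely related Cauchy combination statistic have been studied mainly as the level tends to zero. For fixed $n$ and $\Sigma$ the tail is then the same as under independence \cite{LX,CLTW}. Liu and Xie \cite{LX} also let $n$ grow, under conditions which include a bound on the spectrum of $\Sigma$. The work closest to Theorem \ref{iA} is that of Ota \cite{Ota}, who studies the Cauchy statistic at a fixed level when all correlations are equal, including correlations of order $1/\log n$. Our lower bound is a version of his computation. The new part of Theorem \ref{iA} is that no other matrix does worse.

The process $\Phi^{-1}(\PP(B_1\in A\mid\mathcal F_s))$ used in the proof of Theorem \ref{iC} comes from the semigroup and martingale proofs of the Gaussian isoperimetric inequality \cite{BL,BM}. Eldan \cite{Eldan} compared it, by a change of time, with the corresponding process for a half-space, and Lemma \ref{tail} is a form of that comparison. Perturbing Brownian motion in an adapted direction is also the method of \cite{EL,Lehec}. There the direction is the F\"ollmer drift of the function, while ours is built from the level set. The use of Ehrhard's inequality to bound quantiles follows \cite{GMRS}.

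Section \ref{smix} contains the proof of Theorem \ref{iC}. Sections \ref{sconv} and \ref{sconj} apply it to the convolution inequality and to conjugate means. The harmonic mean is treated in Section \ref{sharm}. In Section \ref{slearn} we carry the results over to the smallest critical point of a random polynomial and to the learning time. Two elementary estimates are left to the Appendix.

\section{A class of Gaussian mixtures}\label{smix}

\subsection{Preliminaries}
Fix $0<\sigma\le1$ and a nonzero finite positive measure $\nu$ on $\R^d$. We study the function
\begin{equation}\label{mix}
f=\int\ell_{y,\sigma}\,d\nu(y),\qquad
\ell_{y,\sigma}(x)=\sigma^{-d}\exp\Bigl(\frac{|x|^2}2-\frac{|x-y|^2}{2\sigma^2}\Bigr).
\end{equation}
It is positive, and $\int f\,d\gamma=\nu(\R^d)$. It is also real analytic, being $e^{|x|^2/2}$ times the convolution of a finite measure with a Gaussian kernel. Hence, unless $f$ is constant, its level sets are null and $\gamma(f>t)$ is a continuous function of $t$.

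Let $(B_s)_{0\le s\le1}$ be a standard Brownian motion in $\R^d$, with its completed filtration $(\mathcal F_s)$. All integrands below are progressively measurable. We need Gaussian integration by parts in the following form.

\begin{fact}\label{parts}
Suppose that $\int_0^1|u_s|^2ds\le1$ almost surely. Let $F$ be locally Lipschitz on $\R^d$, with $|F|+|\nabla F|\le Ce^{C|x|}$ almost everywhere. Then
\[
\E\Bigl(F(B_1)\int_0^1\ip{u_s}{dB_s}\Bigr)=\E\Bigl\langle\nabla F(B_1),\int_0^1u_s\,ds\Bigr\rangle .
\]
\end{fact}

This follows from the It\^o isometry and the Clark--Ocone formula (see \cite{Nualart}), which reads
\[
F(B_1)=\E F(B_1)+\int_0^1\ip{\E(\nabla F(B_1)\mid\mathcal F_s)}{dB_s}.
\]

\begin{lemma}\label{integral}
Let $B'$ be a Brownian motion in any filtration, and let $N=\int_0^1\ip{a_s}{dB'_s}$, where $q=\int_0^1|a_s|^2ds\le c^2$ almost surely, for a constant $c>0$. Then $\E(N;E)\le c\,I(\PP(E))$ for every event $E$. If $q=c^2$ almost surely, then $N$ is centered normal with variance $c^2$.
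\end{lemma}

\begin{proof}
Let $\zeta$ be a standard normal variable independent of everything else, and put $N'=N+\sqrt{c^2-q}\,\zeta$. Since $q$ is bounded, for real $\varepsilon$ we have
\[
\E e^{\varepsilon N'}=e^{\varepsilon^2c^2/2}\,\E e^{\varepsilon N-\varepsilon^2q/2}=e^{\varepsilon^2c^2/2}.
\]
So $N'$ is centered normal with variance $c^2$. Also $\E(N;E)=\E(N';E)$. Among events of probability $\Pb(z)$, the last expectation is largest for $\{N'>cz\}$, where it equals $c\varphi(z)$.
\end{proof}

\subsection{Every event is a Gaussian tail}

\begin{lemma}\label{tail}
Let $A\subset\R^d$ be a Borel set with $\gamma(A)=\Pb(w)$, where $w\in\R$. There is a process $u$ with $\int_0^1|u_s|^2ds=1$ almost surely, such that the standard normal variable $W=\int_0^1\ip{u_s}{dB_s}$ satisfies
\[
\{B_1\in A\}=\{W>w\}\qquad\text{almost surely}.
\]
\end{lemma}

\begin{proof}
For $s<1$ write $\PP(B_1\in A\mid\mathcal F_s)=p(s,B_s)$. The function $p$ is smooth and takes values in $(0,1)$. Put
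\[
g_s=\Phi^{-1}(p(s,B_s)),\qquad b_s=\nabla p(s,B_s)/\varphi(g_s).
\]
The first two derivatives of $\Phi^{-1}$ at the point $\Phi(g)$ are $1/\varphi(g)$ and $g/\varphi(g)^2$. Since $p(s,B_s)$ is a martingale, It\^o's formula gives
\[
dg_s=\ip{b_s}{dB_s}+\tfrac12g_s|b_s|^2ds,\qquad g_0=-w.
\]
Let $R_s=\exp(-\frac12\int_0^s|b_r|^2dr)$ and $u_s=R_sb_s$. Then for $s<1$,
\begin{equation}\label{Rg}
R_sg_s=-w+\int_0^s\ip{u_r}{dB_r},\qquad\int_0^s|u_r|^2dr=1-R_s^2 .
\end{equation}
The second identity shows that the stochastic integral is bounded in $L^2$. Therefore $R_sg_s$ converges almost surely, as $s\to1$, to the finite limit $W-w$.

On the other hand $p(s,B_s)\to\one_A(B_1)$ by martingale convergence. Thus $g_s\to+\infty$ if $B_1\in A$, and $g_s\to-\infty$ otherwise. It follows that $R_s\to0$, so that $\int_0^1|u_s|^2ds=1$, and $W$ is standard normal by Lemma \ref{integral}. It also follows that $W\ge w$ if $B_1\in A$, and $W\le w$ otherwise. Since $\PP(W=w)=0$, we are done.
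\end{proof}

For $u$ as in Lemma \ref{tail} we shall write
\[
V_s=\int_0^su_r\,dr,\qquad V=V_1 .
\]
The Cauchy--Schwarz inequality gives $|V|\le1$.

\subsection{A change of measure}

\begin{lemma}\label{tilt}
Fix $y\in\R^d$ and write $\ell=\ell_{y,\sigma}$. Let $\Q$ be the probability measure with density $\ell(B_1)$ with respect to $\PP$, and let
\[
N=W-\ip{V}{\nabla\log\ell(B_1)} .
\]
Then $\E_\Q(N;E)\le\sigma^{-1}I(\Q(E))$ for every event $E$.
\end{lemma}

\begin{proof}
Put $\beta=\sigma^{-2}-1\ge0$, so that $\ell(x)$ is a constant multiple of $\exp(\sigma^{-2}\ip xy-\beta|x|^2/2)$. The density process of $\Q$ is $\Lambda(s,B_s)$, where $\Lambda(s,x)=\E\,\ell(x+B_{1-s})$. Evaluating this Gaussian integral, we find
\[
v_s:=\nabla\log\Lambda(s,B_s)=\frac{\sigma^{-2}y-\beta B_s}{1+\beta(1-s)} .
\]
In particular $v_1=\nabla\log\ell(B_1)$. By Girsanov's theorem, $B'_s=B_s-\int_0^sv_r\,dr$ is a Brownian motion under $\Q$. Set $c_s=\beta/(1+\beta(1-s))$. Then
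\[
\frac{dc_s}{ds}=c_s^2,\qquad dv_s=c_sv_s\,ds-c_s\,dB_s=-c_s\,dB'_s .
\]
Consequently
\begin{align*}
W&=\int_0^1\ip{u_s}{v_s}\,ds+\int_0^1\ip{u_s}{dB'_s},\\
\ip{V}{v_1}&=\int_0^1\ip{u_s}{v_s}\,ds-\int_0^1c_s\ip{V_s}{dB'_s}.
\end{align*}
Subtracting, we get $N=\int_0^1\ip{u_s+c_sV_s}{dB'_s}$. Because $dc_s/ds=c_s^2$,
\[
|u_s+c_sV_s|^2=|u_s|^2+\frac d{ds}\bigl(c_s|V_s|^2\bigr),
\]
and so
\[
\int_0^1|u_s+c_sV_s|^2ds=1+\beta|V|^2\le\sigma^{-2}.
\]
This holds $\Q$-almost surely, since $\Q$ and $\PP$ are equivalent. Now apply Lemma \ref{integral} under $\Q$.
\end{proof}

\subsection{The inequality}

\begin{theorem}\label{main}
Let $f$ be given by \eqref{mix}, let $t>0$, and let $A=\{f>t\}$. Then
\begin{equation}\label{ineq}
\sigma t\,I(\gamma(A))\le\int I(\gamma_{y,\sigma}(A))\,d\nu(y).
\end{equation}
\end{theorem}

\begin{proof}
If we restrict $\nu$ to larger and larger balls, the corresponding sets increase to $A$, and both sides of \eqref{ineq} converge. We may therefore assume that $\nu$ has compact support. Then $f$ and $\nabla f$ grow at most exponentially. We may also assume that $0<\gamma(A)<1$, as otherwise the left side vanishes.

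Take $w$, $u$ and $W$ from Lemma \ref{tail}, and let $E=\{B_1\in A\}$. Then
\[
\E(W;E)=\E(W;W>w)=\varphi(w)=I(\gamma(A)).
\]
Apply Fact \ref{parts} to $F=\max(f-t,0)$, whose gradient is $\one_A\nabla f$ almost everywhere. We obtain
\[
\E\bigl((f(B_1)-t)W;E\bigr)=\E\bigl(\ip{\nabla f(B_1)}V;E\bigr),
\]
that is,
\[
t\,I(\gamma(A))=\E\bigl(f(B_1)W-\ip{\nabla f(B_1)}V;E\bigr).
\]
With $W$, $V$ and $E$ held fixed, the right side is linear in $f$. By Fubini's theorem it equals
\[
\int\E\Bigl(\ell_{y,\sigma}(B_1)\bigl(W-\ip V{\nabla\log\ell_{y,\sigma}(B_1)}\bigr);E\Bigr)\,d\nu(y).
\]
By Lemma \ref{tilt}, the integrand is at most $\sigma^{-1}I(\gamma_{y,\sigma}(A))$.
\end{proof}

\begin{remark}
Equality holds in \eqref{ineq} whenever $\sigma=1$ and $\nu$ is carried by a ray $\{\lambda v:\lambda\ge0\}$, where $|v|=1$. Indeed, apart from trivial cases $A$ is then a half-space $\{\ip xv>w\}$, and both sides equal $\int\varphi(w-|y|)\,d\nu(y)$.
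\end{remark}

\section{The convolution inequality}\label{sconv}

\subsection{The Ornstein--Uhlenbeck operator}
Fix $0<\rho<1$, and put
\[
\sigma=\sqrt{1-\rho},\qquad\theta=\frac{1+\sigma^2}{1-\sigma^2}=\frac{2-\rho}\rho .
\]
By definition, $U_\rho g(x)=\int\ell_{\sqrt\rho x,\sigma}(z)g(z)\,d\gamma(z)$. The kernel equals
\[
\sigma^{-d}\exp\Bigl(-\frac{\rho|x|^2-2\sqrt\rho\ip xz+\rho|z|^2}{2\sigma^2}\Bigr),
\]
which is symmetric in $x$ and $z$. Hence
\begin{equation}\label{mehler}
U_\rho g=\int\ell_{\sqrt\rho z,\sigma}\ g(z)\,d\gamma(z).
\end{equation}

\begin{theorem}\label{conv}
Let $w>0$ and $t=e^{w^2/2}/\sigma$. For every $d\ge1$,
\[
\Pb(w)-\Pb(\theta w)\le\sup_{g\ge0,\ \int g\,d\gamma=1}\gamma(U_\rho g>t)\le\Pb(w).
\]
\end{theorem}

\begin{proof}
By \eqref{mehler}, the function $f=U_\rho g$ has the form \eqref{mix}, with $\nu$ a probability measure. If $f$ is constant, then $f=1<t$. Otherwise $\alpha(s)=\gamma(f>s)$ is continuous and tends to $0$ as $s\to\infty$. Theorem \ref{main} gives
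\[
I(\alpha(s))\le\frac{\varphi(0)}{\sigma s}.
\]
For $s>1/\sigma$ this rules out $\alpha(s)=1/2$, so by continuity $\alpha(s)<1/2$ for all such $s$. At $s=t$ we get $I(\alpha(t))\le\varphi(w)=I(\Pb(w))$. As $I$ is strictly increasing on $[0,1/2]$, the upper bound follows.

For the lower bound it suffices to take $d=1$. The inequality $\ell_{w,\sigma}(x)>t$ says that $\sigma^2(x^2-w^2)>(x-w)^2$, which holds exactly for $w<x<\theta w$. For an interval $J$ centered at $w/\sqrt\rho$, let
\[
\ell_J(x)=\inf_{z\in J}\ell_{\sqrt\rho z,\sigma}(x).
\]
As $J$ shrinks to its center, $\ell_J$ increases to $\ell_{w,\sigma}$, and so
\begin{equation}\label{shrink}
\gamma(\ell_J>t)\to\Pb(w)-\Pb(\theta w).
\end{equation}
By \eqref{mehler}, the function $g=\one_J/\gamma(J)$ satisfies $U_\rho g\ge\ell_J$.
\end{proof}

The asymptotic formula in Theorem \ref{iD} follows, since $\theta>1$ and
\[
\Pb(w)\sim\frac{\varphi(w)}w=\frac1{2\sigma t\sqrt{\pi\log(\sigma t)}} .
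\]

\subsection{Log-semiconvex functions}
The results of \cite{EL,Lehec} apply to every positive $f$ of mean one with $\nabla^2\log f\ge-\beta\,\mathrm{Id}$, and the constant in \cite{Lehec} has order $\max(1,\beta)$. Such a function need not be a mixture, but Lemma \ref{tail} still gives the correct order $\sqrt{1+\beta}$.

\begin{theorem}\label{semi}
Let $f>0$ be a $C^2$ function with $\int f\,d\gamma=1$ and $\nabla^2\log f\ge-\beta\,\mathrm{Id}$, where $\beta\ge0$. Then for all $t>0$,
\begin{equation}\label{semieq}
t\,I(\gamma(f>t))\le\tfrac12\sqrt{1+\beta}.
\end{equation}
In particular, for $t\ge2\sqrt{1+\beta}$,
\[
\gamma(f>t)\le\Pb\Bigl(\sqrt{2\log t-\log\bigl(\tfrac\pi2(1+\beta)\bigr)}\Bigr).
\]
\end{theorem}

\begin{proof}
We may assume that $A=\{f>t\}$ has measure in $(0,1)$. Define $W$, $V$ and $E$ as in the proof of Theorem \ref{main}. Let $\Q$ have density $f(B_1)$, and let $N=W-\ip V{\nabla\log f(B_1)}$. By Girsanov's theorem, $B_1-\varepsilon V$ has law $\gamma$ under the measure with density $e^{\varepsilon W-\varepsilon^2/2}$. Using Taylor's formula and $|V|\le1$, we get
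\[
1=\E\bigl(f(B_1-\varepsilon V)\,e^{\varepsilon W-\varepsilon^2/2}\bigr)\ge e^{-(1+\beta)\varepsilon^2/2}\,\E_\Q e^{\varepsilon N}
\]
for all real $\varepsilon$. Therefore $\E_\Q N=0$ and $\E_\Q N^2\le1+\beta$.

Let $\chi$ be smooth and compactly supported, with $\chi(0)=1$. Apply Fact \ref{parts} to $\chi(x/R)\min(f(x),t)$, and let $R\to\infty$. The term containing $\nabla\chi$ is $O(1/R)$. On $E^c$ the variable $\ip{\nabla f(B_1)}V=f(B_1)(W-N)$ is dominated by $t|W|+f(B_1)|N|$, which is integrable. In the limit,
\[
t\,\E(W;E)+\E(f(B_1)W;E^c)=\E\bigl(f(B_1)(W-N);E^c\bigr).
\]
Thus $tI(\gamma(A))=-\E_\Q(N;E^c)\le\frac12\E_\Q|N|\le\frac12\sqrt{1+\beta}$. The last assertion follows because $\gamma(A)\le1/2$ for $t\ge2$.
\end{proof}

\begin{remark}
The functions $\ell_{w,\sigma}$, with $\sigma^{-2}=1+\beta$ and $w\to\infty$, show that the factor $1/2$ in \eqref{semieq} cannot be lowered below $1/\sqrt{2\pi}$. Theorem \ref{main} attains that value for mixtures. We do not know whether it holds for all $f$ in Theorem \ref{semi} when $\beta>0$.
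\end{remark}

\section{Conjugate means}\label{sconj}

To prove Theorem \ref{conv} we simply bounded the integrand in \eqref{ineq} by its maximum. When $\sigma=1$ the function $f$ is convex, and we can do better by following the integrand along rays. The tool is Ehrhard's inequality \cite{Ehr}.

\begin{fact}\label{ehrhard}
If $C_0,C_1\subset\R^d$ are convex sets with measures in $(0,1)$, and $0\le s\le1$, then
\[
\Phi^{-1}\bigl(\gamma((1-s)C_0+sC_1)\bigr)\ge(1-s)\Phi^{-1}(\gamma(C_0))+s\Phi^{-1}(\gamma(C_1)).
\]
\end{fact}

\begin{lemma}\label{ray}
Let $C$ be a closed convex set with $\gamma(C)=\Phi(w)$, where $w\ge0$. For every unit vector $v$ there is an $a\in[0,1]$ such that
\[
I(\gamma_{\lambda v,1}(C))\le\varphi(w-a\lambda)\qquad\text{for all }\lambda\ge0 .
\]
\end{lemma}

\begin{proof}
Let $D(\lambda)=\Phi^{-1}(\gamma(C-\lambda v))$. The left side is $\varphi(D(\lambda))$, so we must show that $|D(\lambda)|\ge|w-a\lambda|$. If $w=0$ we take $a=0$, so suppose that $w>0$.

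The function $D$ is concave by Fact \ref{ehrhard}, and $D(0)=w$. Among sets of $\gamma$-measure $\Phi(w)$, the half-space $\{\ip xv\le w\}$ has the smallest $\gamma_{\lambda v,1}$-measure, because the density $e_\lambda(\ip xv)$ is smallest there. Hence $D(\lambda)\ge w-\lambda$.

If $D$ has no zero on $[0,\infty)$, it is positive and concave there, and so nondecreasing. In this case $a=0$ works. If $D(\lambda_0)=0$, then $\lambda_0\ge w$, and we take $a=w/\lambda_0$. By concavity, $D(\lambda)\ge w-a\lambda\ge0$ for $\lambda\le\lambda_0$, while $D(\lambda)\le w-a\lambda\le0$ for $\lambda\ge\lambda_0$.
\end{proof}

The summands in the next theorem may differ from one another.

\begin{theorem}\label{factor}
Let $h_i=\int e_\lambda\,d\kappa_i(\lambda)$, where the $\kappa_i$ are finite positive measures on $[0,\infty)$, and let $w\ge0$. For every centered Gaussian vector $(Z_1,\dots,Z_n)$ with unit variances,
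\begin{equation}\label{quant}
\PP\Bigl(\sum_{i=1}^nh_i(Z_i)>\sum_{i=1}^nM_w(h_i)\Bigr)\le\Pb(w).
\end{equation}
Conversely, let $h=\int e_\lambda\,d\kappa(\lambda)$ be such a function, let $a$ be a maximizer in \eqref{defM}, and let all the correlations equal $a^2$. If $t<M_w(h)$, then $\PP(\frac1n\sum h(Z_i)>t)>\Pb(w)$ for all large $n$.
\end{theorem}

\begin{proof}
Write $Z_i=\ip{v_i}\xi$, where $\xi$ has law $\gamma$ and the $v_i$ are unit vectors. The function $f(x)=\sum h_i(\ip{v_i}x)$ is convex. It has the form \eqref{mix} with $\sigma=1$, where $\nu$ is the sum of the images of the $\kappa_i$ under the maps $\lambda\mapsto\lambda v_i$.

If $f$ is constant, it equals $\sum\kappa_i([0,\infty))$. This is at most $\sum M_w(h_i)$, as we see by taking $a=0$ in \eqref{defM}. Otherwise there is a $t>0$ with $\gamma(f>t)=\Pb(w)$. Apply Lemma \ref{ray} to $C=\{f\le t\}$ and to each $v_i$, obtaining numbers $a_i\in[0,1]$. Theorem \ref{main} and the symmetry of $I$ give
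\[
t\varphi(w)\le\sum_{i=1}^n\int\varphi(w-a_i\lambda)\,d\kappa_i(\lambda)=\varphi(w)\sum_{i=1}^n\int e_{a_i\lambda}(w)\,d\kappa_i(\lambda).
\]
So $t\le\sum M_w(h_i)$, which proves \eqref{quant}.

For the converse, let $Z_i=a\xi_0+\sqrt{1-a^2}\,\xi_i$, with independent standard normal $\xi_0,\xi_1,\dots$. We have $\E(e_\lambda(Z_i)\mid\xi_0)=e_{a\lambda}(\xi_0)$. By the law of large numbers, applied conditionally on $\xi_0$,
\[
\frac1n\sum_{i=1}^nh(Z_i)\to\int e_{a\lambda}(\xi_0)\,d\kappa(\lambda)\qquad\text{almost surely}.
\]
The limit is a continuous nondecreasing function of $\xi_0$, equal to $M_w(h)$ at $\xi_0=w$. It therefore exceeds $t$ with probability greater than $\Pb(w)$.
\end{proof}

\begin{remark}
For a single exponential, $M_w(e_\lambda)=e_{\min(\lambda,w)}(w)$. Thus \eqref{quant} bounds every upper quantile of a sum of jointly lognormal variables explicitly, whatever their variances and correlations.
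\end{remark}

\section{Harmonic mean}\label{sharm}

\subsection{Arbitrary correlations}
Here $x_i=\Pb(Z_i)$, so that
\[
X_n=\frac1n\sum_{i=1}^nh(Z_i),\qquad h=1/\Pb .
\]

We begin with the properties of the function $K$ in \eqref{defK}. We have $K(w,0)=1$, and $K(w,r)\to0$ as $r\to\infty$, locally uniformly in $w$. So the maximum is attained and is continuous in $w$. Clearly $K(0)=1$. For $w>0$ we have $K(w,w)>1$, so every maximizer is positive. For $r>0$ the function $K(\cdot,r)$ is strictly increasing on $\R$. Hence $K$ is strictly increasing, and it is unbounded because $K(w,w)\to\infty$.

The function $h$ has infinite mean, so Theorem \ref{factor} does not apply to it directly. We compare it with the mixtures
\[
h_L(z)=2+\int_0^L(\lambda+1)e_\lambda(z)\,d\lambda .
\]
The comparison, proved in Appendix \ref{app}, is as follows.

\begin{lemma}\label{compare}
{\rm(a)} For all real $z$, we have $h(z)\ge\int_0^\infty\lambda e_\lambda(z)\,d\lambda$.

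{\rm(b)} If $z_0\ge0$ and $L=z_0+\sqrt{2\log(2z_0+4)}$, then $h(z)\le h_L(z)$ for all $z\le z_0$.
\end{lemma}

This gives a bound for every sample size.

\begin{theorem}\label{finite}
Let $t\ge1$ and $w\ge0$. Put $z_0=\sqrt{2\log(nt)}$, and let $L$ be as in Lemma \ref{compare}. If
\begin{equation}\label{cond}
t\ge K(w)\bigl(\tfrac12L^2+L+2\bigr),
\end{equation}
then $\PP(X_n>t)\le\Pb(w)$ for every correlation matrix.
\end{theorem}

\begin{proof}
First, $X_n>t$ implies $\frac1n\sum h_L(Z_i)>t$. If all $Z_i\le z_0$, this follows from Lemma \ref{compare}(b). If some $Z_i>z_0$, that term alone suffices, since
\[
h_L(Z_i)\ge h_L(z_0)\ge h(z_0)\ge2e^{z_0^2/2}=2nt .
\]
By Theorem \ref{factor}, it remains to check that $M_w(h_L)$ is at most the right side of \eqref{cond}. Fix $a\in[0,1]$ and let
\[
S(\lambda)=\int_0^\lambda s\,e_{as}(w)\,ds=\tfrac12\lambda^2K(w,a\lambda)\le\tfrac12\lambda^2K(w).
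\]
Integration by parts gives
\[
\int_0^Le_{a\lambda}(w)\,d\lambda=\frac{S(L)}L+\int_0^L\frac{S(\lambda)}{\lambda^2}\,d\lambda\le LK(w).
\]
Adding $S(L)\le\frac12L^2K(w)$ and $2\le2K(w)$ finishes the proof.
\end{proof}

\begin{theorem}\label{law}
For every $w>0$,
\[
\lim_{n\to\infty}\ \sup_\Sigma\ \PP\bigl(X_n>K(w)\log n\bigr)=\Pb(w).
\]
If $K(w,r)=K(w)$, the same limit is obtained when all correlations equal $r^2/(2\log n)$.
\end{theorem}

\begin{proof}
Take $t=K(w)\log n$ in Theorem \ref{finite}. Then $\frac12L^2+L+2\sim\log n$. For $0\le w'<w$ we have $K(w')<K(w)$, so \eqref{cond} holds with $w'$ in place of $w$ when $n$ is large. Letting $w'$ increase to $w$, we see that the upper limit is at most $\Pb(w)$.

For the lower bound, let $n$ be large, and put
\[
a=\frac r{\sqrt{2\log n}},\qquad b=\sqrt{1-a^2},\qquad Z_i=a\xi_0+b\xi_i,
\]
with independent standard normal $\xi_0,\xi_1,\dots$. Define $z_n$ by $\Pb(z_n)=1/n$, so that $z_n\sim\sqrt{2\log n}$. Let $Y_i=h(Z_i)\one_{\{Z_i\le z_n\}}$. Then $\E Y_i^2=\int_{1/n}^1x^{-2}dx\le n$. Given $\xi_0$, the $Y_i$ are independent and identically distributed, so
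\begin{equation}\label{var}
\E\Bigl(\frac1n\sum_{i=1}^nY_i-\E(Y_1\mid\xi_0)\Bigr)^2\le1 .
\end{equation}
By Lemma \ref{compare}(a) and a shift of the variable $\xi_1$,
\[
\E(Y_1\mid\xi_0)\ge\int_0^\infty\lambda\,e_{a\lambda}(\xi_0)\,\Phi\Bigl(\frac{z_n-a\xi_0-b^2\lambda}b\Bigr)d\lambda .
\]
Substitute $\lambda=s\sqrt{2\log n}$. Then $a\lambda=rs$, and for each $s<1$ the last factor tends to $1$. Fatou's lemma gives
\[
\liminf_{n\to\infty}\frac{\E(Y_1\mid\xi_0)}{\log n}\ge K(\xi_0,r).
\]
Since $X_n\ge\frac1n\sum Y_i$, we conclude from this and \eqref{var} that
\[
\liminf_{n\to\infty}\PP\bigl(X_n>K(w)\log n\bigr)\ge\PP\bigl(K(\xi_0,r)>K(w,r)\bigr)=\Pb(w).\qedhere
\]
\end{proof}

For $t<1$, independent variables already give $\PP(X_n>t\log n)\to1$. So Theorem \ref{law} determines the worst-case limit at every threshold $t\log n$ with $t\ne1$. As in the independent case, the error terms decay only logarithmically.

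\begin{remark}
For two-sided $p$-values $x_i=2\Pb(|Z_i|)$ we have $1/x_i\le\frac12(h(Z_i)+h(-Z_i))$. Applying Theorem \ref{finite} to the $2n$ variables $\pm Z_i$, we see that the upper bound in Theorem \ref{law} still holds. We have not determined the best constant in this case.
\end{remark}

\subsection{Arbitrary statistics}
We return to the notation $\rho$, $\sigma$, $\theta$ of Section \ref{sconv}. Let $\xi_0,\xi_1,\dots$ be independent with law $\gamma$, and let
\[
\eta_i=\sqrt\rho\,\xi_0+\sigma\xi_i,\qquad x_i=\pi_i(\eta_i),
\]
where each $\pi_i$ is a Borel map carrying $\gamma$ to the uniform law on $[0,1]$.

\begin{theorem}\label{copies}
Let $w>0$ and $t=e^{w^2/2}/\sigma$. Let $P_n$ be the supremum of $\PP(X_n>t\log n)$ over all $d$ and all $\pi_1,\dots,\pi_n$. Then
\[
\Pb(w)-\Pb(\theta w)\le\liminf_{n\to\infty}P_n\le\limsup_{n\to\infty}P_n\le\Pb(w).
\]
\end{theorem}

\begin{proof}
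Let $\delta=1/(n\log n)$, and put
\[
g_i=\pi_i^{-1}\one_{\{\pi_i>\delta\}},\qquad g=\frac1n\sum_{i=1}^ng_i,
\]
where $\pi_i^{-1}$ means $1/\pi_i$. Then $\int g\,d\gamma=\log(1/\delta)\sim\log n$, and $\int g_i^2\,d\gamma\le1/\delta$. Outside an event of probability at most $n\delta=1/\log n$, we have $X_n=\frac1n\sum g_i(\eta_i)$. The terms of this sum are independent given $\xi_0$, so
\[
\E\Bigl(\frac1n\sum_{i=1}^ng_i(\eta_i)-U_\rho g(\xi_0)\Bigr)^2\le\frac1{n\delta}=\log n .
\]
Therefore
\begin{equation}\label{reduce}
\frac{X_n-U_\rho g(\xi_0)}{\log n}\to0\quad\text{in probability,}
\end{equation}
uniformly in $d$ and in the $\pi_i$. The upper bound follows from Theorem \ref{conv}, applied to $g/\log(1/\delta)$, because the bound there is continuous in $t$.

For the lower bound take $d=1$, and let $J$ and $\ell_J$ be as in the proof of Theorem \ref{conv}. Let $\pi_i(x)$ be the fractional part of $\Phi(x)-\Phi(\inf J)$, for every $i$. This map carries $\gamma$ to the uniform law, and sends the interior of $J$ onto $(0,\gamma(J))$. Hence $\int_Jg\,d\gamma\sim\log n$, and \eqref{mehler} gives $U_\rho g\ge(1-o(1))\,\ell_J\log n$. By \eqref{reduce}, $\liminf P_n\ge\gamma(\ell_J>t)$. Now use \eqref{shrink}.
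\end{proof}

\begin{remark}
Let $F$ be a distribution function on $[0,1]$ with $F(x)\sim cx$ as $x\to0$, where $c>0$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with $|1/F^{-1}(x)-c/x|\le\varepsilon/x+C_\varepsilon$. So Theorems \ref{law} and \ref{copies} hold for the variables $F^{-1}(x_i)$, with the thresholds multiplied by $c$.
\end{remark}

\section{Random polynomials and stochastic matrices}\label{slearn}

Let $n\ge2$, let $x_0=0$ and $x_1,\dots,x_n\in(0,1]$, and put $m=\min_{i\ge1}x_i$. The guess of the memoryless learner is a Markov chain on $\{0,\dots,n\}$, started from the uniform law, with transition matrix
\[
T_{ij}=\begin{cases}1-x_i,&i=j,\\ x_i/n,&i\ne j.\end{cases}
\]
For $0<\Delta<1$, the learning time $N_\Delta$ is the least $k$ for which the chain is at $0$ after $k$ steps with probability at least $1-\Delta$. Let $\mu_*$ be the smallest root of the derivative of $\prod_{i=0}^n(x-x_i)$. It is shown in \cite{KR} that the second largest eigenvalue of $T$ is
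\[
\lambda_*=1-\frac{n+1}n\mu_*,
\]
and that $1/\mu_*$ lies between $nX_n$ and $2nX_n$. To keep our constants we need a slightly finer form of this estimate.

\begin{lemma}\label{determ}
We have $nX_n\le1/\mu_*\le nX_n+1/m$, and
\[
\Bigl|N_\Delta-|\log\Delta|\,\frac{n^2X_n}{n+1}\Bigr|\le\frac{|\log\Delta|+2}m .
\]
\end{lemma}

\begin{proof}
The root $\mu_*$ lies in $(0,m)$ and satisfies
\begin{equation}\label{root}
\frac1{\mu_*}=\sum_{i=1}^n\frac1{x_i-\mu_*}.
\end{equation}
The right side lies between $nX_n$ and $nX_n/(1-\mu_*/m)$, which gives the first assertion. Equation \eqref{root} also gives $\mu_*\le m/2$ and $\mu_*\le1/(n+1)$, so that $\lambda_*>0$.

Let $q_i=x_i/(x_i-\mu_*)$ for $0\le i\le n$. By \eqref{root}, the average of the $q_i$ is $1$, and hence
\[
(Tq)_i=q_i-\frac{n+1}nx_i(q_i-1)=\lambda_*q_i .
\]
Thus the expected value of $q$ after $k$ steps is $\lambda_*^k$. Now $q_0=0$, while $1\le q_i\le1/(1-\mu_*/m)$ for $i\ge1$. So the probability of a wrong guess after $k$ steps lies between $(1-\mu_*/m)\lambda_*^k$ and $\lambda_*^k$.

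Put $\tau=1/|\log\lambda_*|$. Then
\[
\frac n{(n+1)\mu_*}-1\le\tau\le\frac n{(n+1)\mu_*} .
\]
Since $|\log(1-\mu_*/m)|\le2\mu_*/m$, we obtain
\[
\tau|\log\Delta|-2/m\le N_\Delta\le\tau|\log\Delta|+1 .
\]
Together with the first assertion, these bounds give the second.
\end{proof}

\begin{theorem}\label{learn}
Fix $0<\Delta<1$. Theorems \ref{law} and \ref{copies} remain true if $X_n$ is replaced by $1/(n\mu_*)$ or by $N_\Delta/(n|\log\Delta|)$. In particular, if $x_i=\Pb(Z_i)$ and $w>0$, then
\[
\lim_{n\to\infty}\ \sup_\Sigma\ \PP\bigl(N_\Delta>K(w)\,|\log\Delta|\,n\log n\bigr)=\Pb(w).
\]
\end{theorem}

\begin{proof}
For uniform $x_i$ with any joint law, $\PP(1/m>\varepsilon n\log n)\le1/(\varepsilon\log n)$. So the errors in Lemma \ref{determ} are $o(n\log n)$ in probability, uniformly over joint laws. The limiting bounds in Theorems \ref{law} and \ref{copies} are continuous in the threshold, and the result follows.
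\end{proof}

\appendix

\section{Estimates on the reciprocal of the normal tail}\label{app}

Here we prove Lemma \ref{compare}. We use three standard inequalities:
\begin{itemize}
\item[i)] $z\Pb(z)\le\varphi(z)$ for all $z$;
\item[ii)] $\Pb(z)\le\frac12e^{-z^2/2}\le2\varphi(z)$ for $z\ge0$;
\item[iii)] $\varphi(z)/\Pb(z)\le z+2\varphi(0)$ for $z\ge0$.
\end{itemize}
For (iii), note that $\varphi(z)/\Pb(z)-z$ is the mean of the probability density proportional to $e^{-zs-s^2/2}$ on $s>0$. This mean decreases in $z$, and equals $2\varphi(0)$ at $z=0$.

Since $\varphi(z)e_\lambda(z)=\varphi(\lambda-z)$, we have
\[
\varphi(z)\int_0^\infty\lambda e_\lambda(z)\,d\lambda=\varphi(z)+z\Phi(z).
\]
By (i), the right side is at most $\varphi(z)+\varphi(z)\Phi(z)/\Pb(z)=\varphi(z)h(z)$. This proves part (a).

For $z\le0$, part (b) holds because $h(z)\le2$. Let $0\le z\le z_0$. Direct integration gives
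\[
\varphi(z)h_L(z)=3\varphi(z)+(z+1)\Phi(z)-\bigl[(z+1)\Pb(L-z)+\varphi(L-z)\bigr].
\]
By (i) and (ii), $(z+1)\Pb(z)\le3\varphi(z)$, so the first two terms add up to at least $z+1$. Since $L-z\ge L-z_0>1$, inequality (i) bounds the bracket by
\[
(z_0+2)\,\varphi(L-z_0)=\tfrac12\varphi(0).
\]
Finally $\varphi(0)<2/5$, so by (iii),
\[
\varphi(z)h_L(z)\ge z+1-\tfrac12\varphi(0)>z+2\varphi(0)\ge\varphi(z)h(z).
\]
This proves part (b). \qed

\end{document}
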